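\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A finiteness theorem for the minimal mean digit\\ in Pisot bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimal mean digit $\bar d(\beta)$ is the least average digit with which every positive number can be represented in base $\beta$. We show that in every Pisot base, the version of this problem with remainders kept below a fixed integer has a rational value, and that $\bar d(\beta)$ can be computed to any accuracy. If the Pisot number has no conjugate in $(0,1)$, then $\bar d(\beta)$ itself is rational and an algorithm finds it exactly. It is also rational if there is just one such conjugate and this dominates the other small conjugates. For a three parameter family of cubic bases we give a closed formula, strictly below the greedy value. We also find infinitely many new bases in which the greedy value is optimal.
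\end{abstract}

\section{Introduction}
Fix a real base $\beta>1$. A beta representation of $u>0$ is a series
\begin{equation}
u=\sum_{j=0}^\infty\frac{d_j}{\beta^j},\qquad d_j\in\mathbb{Z}_{\geq0},
\end{equation}
with no bound placed on the digits. Dettmann~\cite{D25} introduced the minimal mean digit
\begin{equation}
\bar d(\beta)=\sup_{u>0}\;\inf_{\{d_j\}}\;\limsup_{n\to\infty}\frac1n\sum_{j=0}^n d_j,
\end{equation}
where the infimum runs over the representations of $u$. Admitting only bounded digit sequences defines $\bar d^{(bdd)}(\beta)$. Admitting only the greedy expansion of R\'enyi~\cite{Renyi57} defines $\bar d^{(\beta E)}(\beta)$.

The greedy value is governed by the digit frequency sets studied in Ref.~\cite{BCH16}. Let $MB$ be the set of bases for which $d_\beta(1)$, the greedy expansion of 1, has non-increasing digits, and let $\rho$ be the real root of $x^3-x-1$. It is shown in Ref.~\cite{D25} that $\bar d=\bar d^{(\beta E)}$ on $\{\rho\}\cup MB$, because in these bases passing to the greedy expansion never increases a digit sum. See Ref.~\cite{CHHMPV18} for an analogue with linear recurrences. In other bases Ref.~\cite{D25} gives only bounds, and these are far apart.

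All members of $\{\rho\}\cup MB$ are Pisot numbers, that is, real algebraic integers greater than 1 whose other conjugates lie in the open unit disc. Our aim is to determine $\bar d$ in Pisot bases without relying on the greedy algorithm being optimal. The closest earlier work is that of Frougny and Steiner~\cite{FS08}, who showed that, under a condition bounding the digits, signed expansions of minimal weight in a Pisot base are recognised by a finite automaton. With signed digits, a carry can be corrected at bounded cost. With non-negative digits the correction may be arbitrarily expensive or impossible, and this is the main difficulty below.

Section~\ref{s:switch} restates the problem as a control problem and relates it to the finiteness property for sets of matrices. Section~\ref{s:thm} states three theorems. Theorem~\ref{th:all} holds in all Pisot bases, and gives rationality for bounded remainders and an effective approximation of $\bar d$. Theorem~\ref{th:rat} gives rationality and exact computability of $\bar d$ under conditions on the positive conjugates. Theorem~\ref{th:cubic} evaluates $\bar d$ for two families of cubic bases. The last three sections contain the proofs.

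\section{Switched systems and the finiteness property}\label{s:switch}
The problem comes from the stabilisation of a rotation and a diagonal matrix by switching~\cite{JM17,DJM20}. For small angles this leads formally to the maps $u\mapsto u-1$ and $u\mapsto\beta u$. The controller must keep the orbit bounded while using the first map as rarely as possible~\cite{D25}. In terms of the remainders $r_j=\sum_{i>j}d_i\beta^{j-i}$, the system is
\begin{equation}\label{e:orbit}
r_j=\beta r_{j-1}-d_j,\qquad d_j\in\mathbb{Z}_{\geq0}.
\end{equation}
For an integer $R\geq1$ and $x\in[0,R)$, let $V^R_n(x)$ be the least value of $d_1+\dots+d_n$ over orbits of~(\ref{e:orbit}) with $r_0=x$ that stay in $[0,R)$. The maximum over $x$ is subadditive in $n$, so we may define
\begin{equation}
\bar d_R(\beta)=\lim_{n\to\infty}\frac1n\max_{0\leq x<R}V^R_n(x).
\end{equation}
When $R=1$ only the greedy digit is available. One greedy step takes any point into $[0,1)$, so $\bar d_R$ is non-increasing in $R$.

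There is also a static formulation. Let $\|t\|$ be the least number of terms needed to write $t$ as a sum of integer powers of $\beta$, with repetition allowed. We set $\|0\|=0$, and $\|t\|=\infty$ if there is no such sum. For $x\geq0$ put
\begin{equation}
W_n(x)=\min\{\|t\|:0\leq x-t<\beta^{-n}\},\qquad M_n=\max_{0\leq x<1}W_n(x).
\end{equation}
Lemma~\ref{l:basic} below shows that, for every $\beta>1$,
\begin{equation}\label{e:equal}
\bar d(\beta)=\bar d^{(bdd)}(\beta)=\lim_{n\to\infty}\frac{M_n}{n}=\lim_{R\to\infty}\bar d_R(\beta).
\end{equation}
In particular the inequality $\bar d<\bar d^{(bdd)}$, asked about in Ref.~\cite{D25}, does not occur.

An extremal growth rate is said to have the finiteness property if it is achieved periodically. This can fail for the joint spectral radius~\cite{BM02} and for the lower spectral radius~\cite{BM15}. It can fail here too, since the greedy value varies continuously with $\beta$~\cite{BCH16} and so takes irrational values; see also Ref.~\cite{HJXZ26}.

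In a Pisot base there are finitely many carries between representations with given digit bounds~\cite{Frougny92}, so $V_n^R$ is given by a min-plus product of integer matrices. This alone does not give periodicity. Such products reduce to a finite graph under a primitivity assumption~\cite{Gaubert95}, but in general their joint spectral radius is not even computable~\cite{DGM17}. Our matrices need not be primitive. We use instead that the controller always has a move, and that the worst initial state is being sought. Lemma~\ref{l:minplus} shows that these two features suffice for the finiteness property.

\section{Results}\label{s:thm}
\begin{theorem}\label{th:all}
Let $\beta$ be a Pisot number.\\
(a) For every integer $R\geq1$, $\bar d_R(\beta)$ is rational. More precisely, there are integers $p,q$ with $\bar d_R(\beta)=p/q$ and a point $u\in\mathbb{Q}(\beta)\cap[0,R]$ such that $V^R_{kq}\geq kp$ for all $k\geq1$, either at $u$ or in the limit from the left at $u$.\\
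(b) There is an effectively computable $C=C(\beta)$ such that for all $n,R\geq2$,
\[
0\leq\frac{M_n}{n}-\bar d(\beta)\leq C\frac{\log n}{n},\qquad
0\leq\bar d_R(\beta)-\bar d(\beta)\leq C\frac{\log R}{R}.
\]
\end{theorem}

An example of the left limit is the golden ratio, where the worst periodic word $(10)^\infty$ describes the numbers just below 1.

The numerical upper bound of Ref.~\cite{D25} is $M'_n/n$. Here $M'_n$ is the least $k$ such that words of length $n$ and digit sum at most $k$ approximate every point of $[0,1)$ from below to within $\beta^{-n}$. The proof of Lemma~\ref{l:basic} gives $M_n\leq M'_n\leq M_{n-1}+\beta$. So in a Pisot base, part (b) turns that finite calculation into a two-sided estimate, and $\bar d(\beta)$ can be computed to any accuracy.

The next theorem removes the bound on the remainders.

\begin{theorem}\label{th:rat}
Let $\beta$ be a Pisot number.\\
(a) If $\|m\|<m$ for some positive integer $m$, then $\bar d(\beta)=\bar d_R(\beta)$ for all large $R$, and so $\bar d(\beta)$ is rational. Such an $m$ exists if\\
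(i) $\beta$ has no conjugate in $(0,1)$, or\\
(ii) $\beta$ has exactly one conjugate $\gamma\in(0,1)$, and all conjugates other than $\beta$ and $\gamma$ have modulus less than $\gamma$.\\
(b) In case (i), $M_n=n\bar d(\beta)+O(1)$, and there is an algorithm that takes the minimal polynomial of $\beta$ and returns the fraction $\bar d(\beta)$.
\end{theorem}

By Descartes' rule of signs, (i) includes every Pisot number with finite $d_\beta(1)$, and hence all the Pisot numbers in Table~1 of Ref.~\cite{D25}. It also includes every cubic Pisot number with non-real conjugates. We have not proved that $\bar d(\beta)$ is rational for every Pisot number. When no such $m$ exists, arbitrarily large digits occur in shortest sums, and we do not know whether the rational sequence $\bar d_R(\beta)$ is eventually constant.

Finally we give explicit values. For integers $0\leq b<c<a$, let $\beta$ be the positive root of
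\begin{equation}\label{e:cubic}
x^3=ax^2+bx+c.
\end{equation}
As checked in Section~\ref{s:cubic}, this is a Pisot number of type (i). It has $d_\beta(1)=abc$, so it lies outside $\{\rho\}\cup MB$, and $\bar d^{(\beta E)}(\beta)=a-1$.

\begin{theorem}\label{th:cubic}
Let $0\leq b<c<a$ be integers and let $\beta$ be the positive root of~(\ref{e:cubic}).\\
(a) If $a\geq7c+8$, then
\[
\bar d(\beta)=a-1-\min\left\{b+1,\;c-b,\;\tfrac12\max(b+1,c-b)\right\}.
\]
(b) If $b\geq1$, $c=b+1$ and $a=2b+1$, then $\bar d(\beta)=\bar d^{(\beta E)}(\beta)=a-1$.
\end{theorem}

Part (a) gives exact values strictly below the greedy one. Part (b) shows that $\{\rho\}\cup MB$ is not the whole set on which $\bar d=\bar d^{(\beta E)}$. In the bases of part (b), Theorem~1(b) of Ref.~\cite{D25} provides numbers whose greedy expansion can be improved, yet the worst case cannot be. Table~\ref{t:values} lists some examples.

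\begin{table}
\centerline{
\begin{tabular}{|c|r|c|c|}\hline
$(a,b,c)$&$\beta$&$\bar d^{(\beta E)}(\beta)$&$\bar d(\beta)$\\\hline
$(3,1,2)$&3.457&2&2\\
$(5,2,3)$&5.466&4&4\\
$(15,0,1)$&15.004&14&$27/2$\\
$(22,0,2)$&22.004&21&20\\
$(36,1,4)$&36.031&35&$67/2$\\
$(43,1,5)$&43.026&42&40\\\hline
\end{tabular}}
\caption{Values given by Theorem~\ref{th:cubic}.\label{t:values}}
\end{table}

\section{Proof of Theorem 1}
We start with facts valid in any base. The definitions and the greedy algorithm give
\begin{gather}
W_n(\beta x)=W_{n+1}(x)\geq W_n(x),\qquad W_n(x+t)\leq W_n(x)+\|t\|,\label{e:W1}\\
W_n(x)\leq\beta(n+k)\quad\text{if }x<\beta^k,\ k\geq0.\label{e:W2}
\end{gather}
Approximating $x$ and then the rescaled error shows that $M_{n+k}\leq M_n+M_k$. Hence $M_n/n$ converges to its infimum, which we call $\alpha$. Multiplying a maximiser of $W_n$ by a power of $\beta$, we obtain for each $n\geq1$ a point
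\begin{equation}\label{e:xn}
x_n\in[1,\beta)\quad\text{with}\quad W_n(x_n)\geq M_n.
\end{equation}
Note also that $\{t:\|t\|\leq k\}$ is closed and countable for each $k$.

\begin{lemma}\label{l:basic}
Equation~(\ref{e:equal}) holds for every $\beta>1$. Moreover
\begin{equation}\label{e:block}
\bar d_R(\beta)\leq\frac{M_n+\beta}{n+1}
\end{equation}
if $R\geq1+M_n$, and also if $\|m\|<m$ and $R\geq1+m/(\beta-1)$.
\end{lemma}

\begin{proof}
Let $x\in[0,1)$ and let $t$ attain $W_n(x)$. Write $t=\sum_{j\geq1}d_j\beta^{-j}$ with $\sum d_j=\|t\|$, and use $d_1,\dots,d_n$ in~(\ref{e:orbit}). For $j\leq n$,
\[
r_j=\beta^j(x-t)+\sum_{i>j}d_i\beta^{j-i}<1+M_n.
\]
If $\|m\|<m$, minimality forces every $d_i<m$, so $r_j<1+m/(\beta-1)$ as well. The greedy digit at step $n+1$ is at most $\beta r_n<\beta+\sum_{i>n}d_i$, and it returns the orbit to $[0,1)$. These $n+1$ steps cost at most $M_n+\beta$, and repeating them proves~(\ref{e:block}). Concatenating optimal blocks for $V_n^R$ shows that $\bar d^{(bdd)}\leq\bar d_R$. Thus
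\[
\bar d\leq\bar d^{(bdd)}\leq\lim_{R\to\infty}\bar d_R\leq\alpha.
\]

It remains to prove $\bar d\geq\alpha$. Let $I\subset(0,1)$ be an open interval with centre $y$ and radius $\beta^{-l}$. Applying~(\ref{e:W2}) to $x_n-y$ gives $t$ with $x_n-t\in I$ and $\|t\|\leq\beta(l+1)$. By~(\ref{e:W1}),
\[
W_n(x_n-t)\geq M_n-\beta(l+1).
\]
Since the sets $\{t:\|t\|\leq k\}$ are closed, the same bound holds on a small interval to the right of $x_n-t$. As $I$ and $n$ are arbitrary, Baire's theorem gives $u\in(0,1)$ with $\limsup W_n(u)/n\geq\alpha$.

Consider a representation of $u$ whose mean digit has finite limit superior. Then $d_j=O(j)$, so $r_n=O(n)$. By~(\ref{e:W1}) and~(\ref{e:W2}),
\[
W_n(u)\leq\sum_{j\leq n}d_j+O(\log n).
\]
The limit superior is therefore at least $\alpha$.
\end{proof}

The main step concerns the following setting. We have a finite directed graph in which every vertex has an outgoing edge. Each vertex $v$ carries a finite non-empty set $Z_v$ of states. Each edge $e:v\to v'$ carries a cost matrix
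\[
A_e:Z_v\times Z_{v'}\to\mathbb{Z}_{\geq0}\cup\{\infty\}
\]
with at least one finite entry in each row. Let $B$ bound the finite entries.

A \emph{run} is a path $e_1\dots e_n$, through vertices $v_0,\dots,v_n$, together with a state $z_0\in Z_{v_0}$. Let $C_0$ equal $0$ at $z_0$ and $\infty$ elsewhere, and define
\[
C_j(z')=\min_z\{C_{j-1}(z)+A_{e_j}(z,z')\},\quad V_j=\min_zC_j(z),\quad Q_j=\{z:C_j(z)<\infty\}.
\]
The cost of the run is $V_n$. Let $L_n$ be the largest cost of a run of length $n$.

To \emph{restart} at time $i$ means to follow the same edges from time $i$, beginning at a state that minimises $C_i$. The restarted run up to time $j$ costs at least $V_j-V_i$. Hence
\begin{equation}\label{e:restart}
0\leq V_j-V_i\leq L_{j-i}.
\end{equation}
So $L_n$ is subadditive, and $\lambda=\lim L_n/n=\inf L_n/n$ exists.

As in the determinisation of weighted automata~\cite{Gaubert95,Mohri97}, we use the \emph{profile} $\pi_j=(v_j,C_j-V_j)$. The profile $\pi_j$ and the edge $e_{j+1}$ determine both $\pi_{j+1}$ and $V_{j+1}-V_j$. There may be infinitely many profiles.

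If $\pi_i=\pi_j$ with $i<j$, we call the part of the run between these times a \emph{loop}, of length $q=j-i$ and weight $p=V_j-V_i$. Each circuit of the loop adds $p$ to the vector $C_i-V_i$. The initial vector of the run restarted at time $i$ is at least $C_i-V_i$, and the recursion for $C_j$ is monotone. So $k$ circuits from this restart cost at least $kp$. In particular, every loop satisfies
\begin{equation}\label{e:loop}
p\leq q\lambda.
\end{equation}

\begin{lemma}\label{l:minplus}
Some loop has $p=q\lambda$.
\end{lemma}

\begin{proof}
Call a sequence of runs \emph{extremal} if the lengths $n$ tend to infinity and $V_n/n\to\lambda$. The \emph{width} of a run is $n^{-1}\sum_{j=1}^n|Q_j|$. Let $\kappa\geq1$ be the infimum, over extremal sequences, of the limit inferior of the width. The idea is that in an extremal run of nearly minimal width, restarting cannot lose many states.

There are $\delta>0$ and $l_0$ such that every run of length $l\geq l_0$ and cost at least $(\lambda-\delta)l$ has width at least $\kappa-\frac14$. Otherwise we could form an extremal sequence contradicting the definition of $\kappa$. Fix $l\geq l_0$ so large that
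\[
\varepsilon=\frac{L_l}{l}-\lambda<\frac{\delta}{4\kappa}.
\]
Fix also an extremal sequence whose runs have width at most $\kappa+\frac14$. All limits below are taken along this sequence.

Cut a run into blocks of length $l$, discarding an incomplete last block, and restart at the beginning of each block. The restarted runs have total cost at least $\lambda n-o(n)$, and each costs at most $(\lambda+\varepsilon)l$. So the proportion of them costing less than $(\lambda-\delta)l$ is at most $\varepsilon/\delta+o(1)$. For large $n$ their mean width is therefore at least
\[
\left(1-\frac1{4\kappa}\right)\left(\kappa-\frac14\right)\geq\kappa-\frac12.
\]
Let $Q'_j\subseteq Q_j$ be the set of states that the current restarted run can reach at time $j$. The non-negative integers $|Q_j|-|Q'_j|$ have mean at most $\frac34+o(1)$. Hence $Q'_j=Q_j$ for at least $n/5$ values of $j$ when $n$ is large.

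At such a time $j$, in the block beginning at time $i$, every finite entry of $C_j$ is at most $V_i+Bl\leq V_j+Bl$. So $\pi_j$ belongs to a finite set independent of $n$. It follows that some profile occurs at least $\sigma n+1$ times, where $\sigma>0$ is independent of $n$. Its consecutive occurrences cut out at least $\sigma n$ loops, and at least $\sigma n/2$ of these have length at most $2/\sigma$.

Suppose that~(\ref{e:loop}) is always strict. Only finitely many pairs $(p,q)$ arise from loops of length at most $2/\sigma$, so these loops have $p-q\lambda\leq-\eta$ for some fixed $\eta>0$. By~(\ref{e:restart}), the parts of the run before the first occurrence and after the last each contribute at most $\max_{k\leq n}(L_k-k\lambda)=o(n)$ to $V_n-n\lambda$. Therefore
\[
V_n\leq n\lambda-\tfrac12\eta\sigma n+o(n),
\]
which contradicts extremality.
\end{proof}

From now on $\beta$ is a Pisot number. Let $\theta<1$ be the largest modulus of its other conjugates, with $\theta=0$ if there are none. We use repeatedly that only finitely many elements of $\mathbb{Z}[\beta]$ have all their conjugates bounded by a given constant.

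\begin{lemma}\label{l:short}
There is a finite set $F\subset\mathbb{Z}[\beta]\cap[0,1)$ with the following property. Suppose that $z\in\mathbb{Z}[\beta]$ is non-negative, that $z$ and its conjugates have modulus at most $H\geq1$, and that $\beta^k\geq H$ and $\theta^kH\leq1$. Then
\[
z=\sum_{|j|\leq k}g_j\beta^j+\beta^{-k}f
\]
with integers $0\leq g_j<\beta$ and $f\in F$.
\end{lemma}

\begin{proof}
Take the $g_j$ from the greedy algorithm. Then $f=\beta^kz-\sum g_j\beta^{j+k}$ lies in $\mathbb{Z}[\beta]\cap[0,1)$, and its other conjugates have modulus at most $1+\beta/(1-\theta)$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:all}:}\\
(a) Let $Z$ be the finite set of $z\in\mathbb{Z}[\beta]$ with $|z|\leq R$ whose other conjugates have modulus at most $\beta R/(1-\theta)$. It contains $0,\dots,R-1$. If $z\in Z$, $h$ is an integer with $|h|\leq\beta R$, and $|\beta z+h|\leq R$, then $\beta z+h\in Z$.

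Let $Tx=\beta x-\lfloor\beta x\rfloor$. Take $0$, $1$ and the points of $[0,1]$ lying in $\beta^{-1}\mathbb{Z}$, $-Z$ or $R-Z$, together with their forward orbits under $T$. This set is finite, since after one step each orbit lies in $\mathbb{Z}[\beta]$ and has bounded conjugates, as in Ref.~\cite{Schmidt80}. It divides $[0,1)$ into intervals closed on the left and open on the right. These are the vertices of our graph.

On each interval $v$, the digit $g=\lfloor\beta x\rfloor$ and the set
\[
Z_v=\{z\in Z:0\leq x+z<R\}
\]
do not depend on $x$, and $T$ maps $v$ affinely onto a union of vertices. Draw an edge $v\to v'$ when $v'\subseteq Tv$. Every finite path is then the itinerary of a non-empty half-open interval of points $x$. Put
\begin{equation}\label{e:matrix}
A_e(z,z')=\beta z+g-z'
\end{equation}
when the right side is a non-negative integer, and $A_e(z,z')=\infty$ otherwise.

The substitution $r_j=T^jx+z_j$ matches orbits of~(\ref{e:orbit}) in $[0,R)$ starting at $x+z_0$ with sequences of states of finite cost along the itinerary of $x$. Here $z_j\in Z$ by the closure property above, and the cost of step $j$ is $d_j$. The greedy digit gives a finite entry in every row. Every point of $[0,R)$ has the form $x+z_0$, so $L_n=\max V_n^R$ and $\lambda=\bar d_R(\beta)$.

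Lemma~\ref{l:minplus} now gives a loop with $p/q=\bar d_R(\beta)$, and a state $z$ from which $k$ circuits cost at least $kp$. The intervals of points that follow $k$ circuits are nested. Their closures shrink to the fixed point $x^*\in\mathbb{Q}(\beta)$ of the corresponding affine branch of $T^q$. Either $x^*$ belongs to all these intervals, or it is eventually their right endpoint. Take $u=x^*+z$.

\medskip\noindent
(b) We show that
\begin{equation}\label{e:double}
M_{2n}\geq2M_n-O(\log n)
\end{equation}
by joining two copies of the point $x=x_n$ of~(\ref{e:xn}). The second copy is altered so that no carry from the first can make it much cheaper. All constants depend only on $\beta$ and are effective.

Put $H=2\beta n+2+\beta/(1-\theta)$. Choose $k=O(\log n)$, at least the degree of $\beta$, with $\beta^k\geq H$ and $\theta^kH\leq1$. Apply Lemma~\ref{l:short} to $|z|$ and write the elements of $F$ in the basis of powers of $\beta$. This gives an integer constant $K$ such that every $z\in\mathbb{Z}[\beta]$ with all conjugates of modulus at most $H$ is $\sum_{|j|\leq k}h_j\beta^j$ with integers $|h_j|\leq K$. For all such $z$,
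\begin{equation}\label{e:sz}
\|s-z\|=O(k),\qquad\text{where }s=K\sum_{|j|\leq k}\beta^j.
\end{equation}
Choose $l=k+O(1)$ with $\beta^l\geq s$. By~(\ref{e:W2}) there is $s'$ with $\|s'\|=O(k)$ and
\[
x'=\beta^lx-s-s'\in[0,1).
\]
Let $y$ be the part of the greedy expansion of $\beta^{n+k}x-1$ with non-negative exponents, and put $u=y+x'$. Then $0<\beta^{n+k}x-u<2$. In particular $u<\beta^{n+k+1}$, so
\[
W_n(u)\leq M_{2n+k+1}\leq M_{2n}+O(k).
\]

Let $t$ attain $W_n(u)$. We may assume $\|t\|\leq2M_n\leq2\beta n$, since otherwise~(\ref{e:double}) already holds. Split a shortest sum as $t=t_1+t_2$, where $t_1$ has the non-negative exponents and $t_2$ the negative ones. Then $t_2\leq2n$, and so
\[
0\leq\beta^{n+k}x-t_1<2n+3\leq\beta^k.
\]
Dividing by $\beta^{n+k}$ gives $\|t_1\|\geq W_n(x)\geq M_n$.

The carry $z=y-t_1=(u-t)+t_2-x'$ lies in $\mathbb{Z}[\beta]$. The second expression bounds $|z|$ by $H$, and the first bounds its other conjugates by $H$. So~(\ref{e:sz}) applies. Moreover
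\[
\beta^lx-\bigl(t_2+(s-z)+s'\bigr)=u-t\in[0,\beta^{-n}).
\]
Hence $\|t_2\|\geq W_n(\beta^lx)-O(k)\geq M_n-O(k)$, which proves~(\ref{e:double}).

Apply~(\ref{e:double}) at $n,2n,4n,\dots$ and sum the errors in the normalised quantities. This gives $\bar d(\beta)\geq M_n/n-O(\log n/n)$. The estimate for $\bar d_R$ follows from~(\ref{e:block}) with $n=\lfloor(R-1)/\beta\rfloor$. \qed

\section{Proof of Theorem 2}
The condition $\|m\|<m$ is an analogue, for non-negative digits, of the condition used in Ref.~\cite{FS08}. The first assertion of the next lemma also follows from work of Handelman~\cite{Handelman92}. We include a direct proof.

\begin{lemma}\label{l:cone}
In case (i), $\|z\|<\infty$ for every positive $z\in\mathbb{Z}[\beta]$. In both cases (i) and (ii), $\|m\|<m$ for some positive integer $m$.
\end{lemma}

\begin{proof}
We work in the real vector space $\mathbb{Q}(\beta)\otimes\mathbb{R}$, with coordinates given by the conjugates. In this space $\mathbb{Z}[\beta]$ is a lattice. A linear functional satisfies $\ell(\beta^j)=\sum_\xi a_\xi\xi^j$, where $\xi$ runs over all conjugates of $\beta$.

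Suppose that $\ell\neq0$ and $\ell(\beta^j)\geq0$ for all $j\geq0$. Pringsheim's theorem, applied to $\sum_{j\geq0}\ell(\beta^j)x^j$, shows that among the $\xi$ with $a_\xi\neq0$ the largest modulus is attained by a positive $\xi$. If $\ell(\beta^j)\geq0$ for all $j\leq0$, the same holds for the smallest modulus.

In case (i), every non-zero $\ell$ that is non-negative on $1,\beta,\beta^2,\dots$ therefore has $a_\beta>0$. Let $w$ be the vector with coordinate 1 at $\beta$ and 0 elsewhere, so that $\ell(w)=a_\beta$. By the supporting hyperplane theorem, $w$ is interior to the convex cone generated by these powers. It is then interior to the cone $P$ generated by $1,\dots,\beta^l$, for some $l$ at least the degree of $\beta$.

The set $\sum_{j=0}^l[0,1)\beta^j$ contains finitely many lattice points. Choose an integer $K$ such that each of them is an integer combination of $1,\dots,\beta^l$ with coefficients at least $-K$. If $z>0$, the lattice points $\beta^Nz$ tend to infinity in the direction $w$. So
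\[
\beta^Nz-K(1+\beta+\dots+\beta^l)\in P
\]
for large $N$. Splitting its coefficients into integer and fractional parts expresses $\beta^Nz$ with non-negative integer coefficients. Thus $\|z\|<\infty$. Applying this to the finite set $F$ of Lemma~\ref{l:short} gives $\|m\|=O(\log m)$.

In case (ii), let $\ell\neq0$ be non-negative on all integer powers of $\beta$. The smallest modulus that occurs is $\gamma$ or $\beta$, so $\ell(\beta^j)=a_\beta\beta^j+a_\gamma\gamma^j$. Letting $j\to\pm\infty$ shows that both coefficients are non-negative, and so $\ell(1)>0$. Hence $1$ is interior to the cone generated by all the powers.

For small rational $\varepsilon>0$, the point $1-\varepsilon\beta$ is therefore a non-negative rational combination of powers of $\beta$. Clearing denominators gives $m=f(\beta)$, where $f$ is a non-constant Laurent polynomial with non-negative integer coefficients. By conjugation $f(\gamma)=m$. Since $f(e^s)$ is strictly convex in $s$ and $\gamma<1<\beta$, we obtain $\|m\|\leq f(1)<m$.
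\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:rat}:}\\
(a) If $R\geq1+m/(\beta-1)$, then~(\ref{e:block}) holds for every $n$, and so $\bar d_R(\beta)=\bar d(\beta)$. Now apply Theorem~\ref{th:all}(a) and Lemma~\ref{l:cone}.

\medskip\noindent
(b) Find $m$ with $\|m\|<m$ by exhaustive search, and fix $R\geq1+m/(\beta-1)$. We use the graph and states from the proof of Theorem~\ref{th:all}(a), but allow more transitions. If $t=\beta z+g-z'$ is a non-negative integer, we keep the entry~(\ref{e:matrix}). If $t$ is positive but not an integer, we search for a way of writing it as a sum of powers of $\beta$, and let $A_e(z,z')$ be the number of terms. The search ends by Lemma~\ref{l:cone}. The entry is now infinite only when $t<0$.

No cost has increased, so $L_n\leq\max V_n^R$. Conversely, take a sequence of states starting from $z_0=0$ along the first $n$ edges of the itinerary of $x$. If its cost is $k$, it yields $t$ with $\|t\|\leq k$ and $0\leq x-t<R\beta^{-n}$. Hence
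\begin{equation}\label{e:ML}
M_n\leq L_n+R,
\end{equation}
and so $\lambda=\bar d(\beta)$ for the new matrices. Also $L_n\to\infty$. Indeed $M_n\to\infty$, because none of the closed countable sets $\{t:\|t\|\leq k\}$ contains $[0,1)$.

Call a time $j$ \emph{marked} if $V_j>V_{j-1}$. At a marked time let $z$ minimise $C_{j-1}$, and choose $x\in v_{j-1}$ with $Tx\in v_j$. The digit 0 is not available from $z$, so $\beta(x+z)\geq R$. For every $z'\in Z_{v_j}$ we then have
\[
\beta z+g-z'=\beta(x+z)-(Tx+z')>0.
\]
Thus the whole row of $z$ is finite. Consequently $V_j-V_{j-1}\leq B$, and all entries of the profile $\pi_j$ lie in $\{0,\dots,B\}$. Let $N$ be the number of pairs consisting of a vertex and a vector with such entries. Both $B$ and $N$ are computable.

Among any $N+1$ consecutive marked times, two have the same profile. They bound a loop of weight $1\leq p\leq NB$. Such loops exist since $L_n\to\infty$. Their weights are bounded, so there is a largest ratio $p/q$ among them, say $\lambda^*$. Deleting a loop from a run leaves the later profiles and increments unchanged. We can therefore delete such loops until at most $N$ marked times remain, which gives $L_n\leq n\lambda^*+NB$. With~(\ref{e:loop}) this shows that $\lambda^*=\bar d(\beta)$ and
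\begin{equation}\label{e:trap}
\frac{L_n-NB}{n}\leq\bar d(\beta)\leq\frac{L_n}{n}.
\end{equation}

Now~(\ref{e:ML}) gives $M_n=n\bar d(\beta)+O(1)$. Moreover $\bar d(\beta)$ is a positive fraction with numerator at most $NB$, and such fractions accumulate only at 0. The algorithm computes $L_n$ for $n=1,2,\dots$ and stops when the interval~(\ref{e:trap}) contains exactly one of these numbers. \qed

\section{Proof of Theorem 3}\label{s:cubic}
Since $\beta=a+b/\beta+c/\beta^2$ and $b<c<a$, we have $a<\beta<a+1$. Put
\[
\tau_2=\frac c\beta,\qquad\tau_1=\frac{b+\tau_2}{\beta}=\beta-a,
\]
so that $0<\tau_1<\tau_2<1$. The other roots of~(\ref{e:cubic}) solve $x^2+\tau_1x+\tau_2=0$. They are non-real and have modulus $\sqrt{\tau_2}<1$. So $\beta$ is a Pisot number of type (i), with $d_\beta(1)=abc$.

In a greedy expansion the digit $a$ is followed by a digit at most $b\leq a-2$. Every sequence with digits at most $a-1$ is greedy. Hence $\bar d^{(\beta E)}(\beta)=a-1$.

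For the lower bounds we use the coordinates of shift radix systems~\cite{ABBPT05}. Let $u\in[0,1)$ have greedy digits $g_j$ and greedy remainders $u_j<1$. By Lemma~\ref{l:basic} it is enough to compare these with a bounded representation $\{d_j\}$ of $u$, with remainders $r_j$. Define integers $E_j$ by $E_j=0$ for $j\leq0$ and
\[
E_j=g_j-d_j+aE_{j-1}+bE_{j-2}+cE_{j-3},
\]
and let $G_j=\sum_{i\leq j}E_i$. Induction gives
\begin{equation}\label{e:srs}
0\leq r_j=u_j+E_j+\tau_1E_{j-1}+\tau_2E_{j-2}.
\end{equation}
Summing~(\ref{e:orbit}) for both representations, we find
\[
\sum_{j=1}^n(d_j-g_j)=(\beta-1)(G_n+\tau_1G_{n-1}+\tau_2G_{n-2})+O(1).
\]
So if~(\ref{e:srs}) forces $G_j\geq0$ for all $j$, the greedy mean digit of $u$ is a lower bound for $\bar d(\beta)$.

\medskip\noindent
(a) Put $s=b+1$, $t=c-b$ and $\mu=\min\{s,t,\frac12\max(s,t)\}$, so that $\mu\leq c/2$. Define the deficits $\delta_j=a-1-g_j$. Call the pair of digits at positions $j,j+1$ \emph{heavy} if $\delta_j<s$ and $\delta_{j+1}<t$, that is, if
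\[
g_j\geq a-1-b,\qquad g_{j+1}\geq a+b-c.
\]

For the lower bound, we claim that $G_j\geq0$ for all $j$ if $\{g_j\}$ has no heavy pair. By~(\ref{e:srs}),
\[
-E_j<1+\tau_1E_{j-1}+\tau_2E_{j-2}.
\]
So each negative $E_j$ is one of the first two terms after a maximal block of positive terms. Assign it to the nearest preceding block. It suffices to show that the terms assigned to a block with sum $k$ have total modulus at most $k$.

As $\tau_2<1/3$, each assigned term has modulus at most $\lceil k/3\rceil$, and $2\lceil k/3\rceil\leq k$ for $k\geq2$. For $k=1$, the only possible failure is
\[
E_{j-2}\leq0,\qquad E_{j-1}=1,\qquad E_j=E_{j+1}=-1.
\]
In that case~(\ref{e:srs}) gives $u_j\geq1-\tau_1$ and $u_{j+1}\geq1+\tau_1-\tau_2$. But
\[
\beta(1-\tau_1)=a-b+\tau_1-\tau_2,\qquad\beta(1+\tau_1-\tau_2)=a+b-c+\tau_1+\tau_2,
\]
so $g_{j+1},g_{j+2}$ would be a heavy pair. This proves the claim.

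Now take the deficits to be constantly $s$, constantly $t$, or alternately $0$ and $\max(s,t)$. None of these sequences has a heavy pair, so $\bar d(\beta)\geq a-1-\mu$.

For the upper bound, we first note that a word with non-negative deficits and no heavy pair splits, apart from at most one digit, into pieces of mean deficit at least $\mu$. If $s\leq t$, read from the left: a digit with deficit at least $s$ forms a piece, and any other digit forms a piece with its successor, whose deficit is at least $t$. If $t<s$, read from the right instead.

Multiplying $x^3-ax^2-bx-c$ by $x^2-x-1$ shows that the words
\begin{equation}\label{e:move}
(1,\,0,\,a-1-b,\,a+b-c,\,b+c,\,c)\quad\text{and}\quad(0,\,a+1,\,0,\,0,\,0,\,0)
\end{equation}
have the same value. The digit sum of the second is smaller by $a+b+c-1\geq a$.

Take the greedy expansion of any $u\in[0,1)$. Call six consecutive digits \emph{special} if the third is $a$, or if the third and fourth form a heavy pair. In the former case the fourth digit is at most $b$. So either a special block contains a digit less than $b+c$, or we may subtract the first word in~(\ref{e:move}) from it and add the second. Either way we obtain a block of the same value with digit sum at most $5a+b+c$.

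Choose disjoint special blocks from left to right, each as early as possible, and treat them in this way. In each gap between chosen blocks, including the initial gap and any final one, omit the first two digits. What remains contains no digit $a$ and no heavy pair, so it splits as above. Thus the digit sum of a gap, or of an initial part of a gap, exceeds $a-1-\mu$ times its length by at most $3(1+\mu)$. For a chosen block the corresponding excess is at most $6(1+\mu)+b+c-a$. Together these give at most
\[
9(1+\mu)+b+c-a\leq\tfrac{13}{2}c+8-a\leq0.
\]
Hence $\bar d(\beta)\leq a-1-\mu$.

\medskip\noindent
(b) Take $g_j=a-1$ for all $j$, so that $u_j=u=1-\tau_1/(\beta-1)$. Put $\varepsilon=\tau_2-\tau_1=(1-\tau_2)/\beta$. From $3<\beta<2b+2$ and $\tau_1+\tau_2=1+\varepsilon/\beta$ we obtain
\[
\tau_1<\tfrac12<\tau_2,\qquad\varepsilon<\tfrac16,\qquad\varepsilon<\frac{\tau_1}{\beta}<1-u.
\]
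In terms of the $G_j$, inequality~(\ref{e:srs}) reads
\begin{equation}\label{e:G}
0\leq u+G_j-(1-\tau_1)G_{j-1}+\varepsilon G_{j-2}-\tau_2G_{j-3}.
\end{equation}
Suppose that $j$ is the first index with $G_j<0$. Put $k=G_{j-2}$ and $h=G_{j-1}+G_{j-3}$, which are non-negative integers. Then~(\ref{e:G}) gives $h/2<\varepsilon(k-1)$, so $3h<k-1$. At index $j-1$, the same inequality gives $0<1+h-k/2$, so $2h\geq k-1$. These are incompatible since $h\geq0$. Therefore $G_j\geq0$ for all $j$, and $\bar d(\beta)\geq a-1=\bar d^{(\beta E)}(\beta)$. \qed

\end{document}
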